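\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{The worst-case capacity of non-weaving paths for robots that cannot stop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many robots can circulate on a prescribed self-intersecting path if they must stay more than a distance $R$ apart and keep their speed within a fraction $\eps$ of its nominal value. Let $h\ge R$ be the size of an encounter between two parts of the path, and let $\nu\ge1$ bound the number of encounters on any stretch of length $h/\eps$. We assume that the path does not weave: up to a length of order $(h/\eps)\log^4(\nu+1)$, no stretch meets itself and two stretches meet a bounded number of times.

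We prove that a closed path of length $L$ then carries a team of order $L/(\nu h)$, whatever its total number of crossings. Planar paths with right-angle crossings show that this order is optimal in the worst case, even among arbitrary aperiodic motions. On these examples the capacity can be made proportional to $\eps$ throughout any prescribed range $[\eps_0,1/2]$.

The team is equally spaced in a path parameter that is computed offline. The coordinating guiding vector field of Yao, Garcia de Marina, Sun and Cao therefore drives single-integrator robots to it from every initial state, with separation and the speed bounds holding after a finite transient.
\end{abstract}

\section{Introduction}
A coordination algorithm that scales to any number of robots is only useful if the robots fit on their paths. On a circle this is a matter of spacing. On a path that crosses itself many times, as coverage and surveillance patterns do, it is a matter of timing as well. The timing is hardest for vehicles such as fixed-wing aircraft, which cannot stop and can vary their speed only slightly. Such a vehicle must begin to avoid a conflict many crossings in advance, and doing so changes its arrival time at all of them. This paper determines, for paths that do not weave, how much capacity this coupling can cost.

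\subsection{Related work}
Guiding vector fields with a virtual coordinate converge globally to self-intersecting paths \cite{yao2021}. In \cite{yao2023}, a consensus term on these coordinates brings any number of robots to prescribed parametric displacements. Collisions are handled there by safety barrier certificates \cite{wang2017}, which may halt a robot. The target formation itself is \emph{assumed} to be collision-free \cite[Section V]{yao2023}, and it is left open for which team sizes such a formation exists. Recent developments address curvature-constrained cooperation \cite{xiao2026a}, prescribed physical speed \cite{xiao2026b}, and formations that follow a given joint reference \cite{formations}.

Avoiding collisions by timing alone is a classical idea \cite{kant1986}. It leads to mixed-integer programs for robots \cite{peng2005} and aircraft \cite{pallottino2002}, which solve a given instance but do not say in advance how much traffic is feasible. The policies of \cite{soltero2011} for intersecting closed paths rely on stopping. Explicit non-stop schedules are known for special geometries, notably Lissajous curves \cite{borkar2016} and one-way grids \cite{lin2021}. We know of no earlier bound for general crossing patterns that relates capacity to the available speed range.

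The closest mathematical work concerns packet routing. Leighton, Maggs and Rao \cite{lmr1994} proved that packets on edge-simple routes can be delivered in a time of the order of congestion plus dilation, with bounded queues. Queues of size two suffice \cite{scheideler1998}, but no such time bound holds if packets move at a fixed speed once released \cite{busch2006}. We borrow the idea of random delays on many scales from \cite{lmr1994}. From Rothvoss \cite{rothvoss2013} we borrow the analysis that fixes one scale at a time while controlling conditional expected loads. Both arguments end with a bounded number of packets per link and time step, and then slow the schedule down so that these packets can take turns. That step is unavailable for robots, because slowing all of them by a common factor removes no collision.

\subsection{Contributions}
Let the speed be confined to $[1-\eps,1+\eps]$. A robot then needs a distance of order $h/\eps$ to shift its arrival time by the size $h$ of one encounter. Our results show that the number $\nu$ of encounters within this distance governs the worst-case capacity.
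\begin{enumerate}
\item Paths with short encounters and no weaving (Assumptions \ref{as:short} and \ref{as:weave}) admit collision-free streams with a headway of order $\nu h$, under a rounding condition on their lengths when there are several (Theorem \ref{thm:main}). The constant is independent of the lengths, the dimension and the total number of crossings.
\item These streams are formations of exactly the kind stabilized in \cite{yao2023}, so they need no additional online communication (Corollary \ref{cor:loop}).
\item A closed path with uniformly transversal encounters, and with a turning radius of at least a constant times $(R/\eps)\log^4(1/\eps)$, carries a team of order $\eps L/R$, however dense its crossings are (Corollary \ref{cor:smooth}).
\item Some paths satisfying both assumptions admit no safe motion with more than a constant times $L/(\nu h)$ robots (Theorem \ref{thm:tight}). On them, individual speed profiles and replanning gain only a constant factor over equal parametric spacing.
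\end{enumerate}
The main tool is a theorem on slowly varying delays (Theorem \ref{thm:delay}). In contrast to \cite{lmr1994,rothvoss2013}, it removes all conflicts without queues and allows a route to revisit a place. It needs a hypothesis against weaving that those papers do not, and Example \ref{ex:weave} shows that some such hypothesis is necessary.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:main} states the main result, and Section \ref{sec:delay} the scheduling theorem behind it. Section \ref{sec:smooth} treats paths of bounded curvature, Section \ref{sec:tight} proves tightness, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\log$ for the logarithm to base $2$. The desired paths are described by a unit-speed $C^2$ map $\gamma:X\to\R^n$, where $X$ is a disjoint union of finitely many circles $X_k=\R/L_k\Z$. The distance $d$ on $X$ is measured along the circles and is infinite between different circles. An \emph{arc} is a connected subset of $X$, possibly a whole circle. The nominal speed is $1$, so times and lengths have the same unit. Throughout, $R>0$ and $0<\eps\le1/2$.

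\subsection{Coordinating guiding vector field}
Let Robot $i$ have position $p^{[i]}$, virtual coordinate $w^{[i]}$, and a $C^2$ path parameterization $f^{[i]}:\R\to\R^n$ with bounded first and second derivatives. Fix reference values $w^{[i]*}$, gains $k_p,k_c>0$, and a connected undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Put $\Phi^{[i]}=p^{[i]}-f^{[i]}(w^{[i]})$ and $\tilde w^{[i]}=w^{[i]}-w^{[i]*}$. The field of \cite{yao2023} is
\begin{equation}\label{eq:gvf}
\begin{aligned}
\dot p^{[i]}&={f^{[i]}}'(w^{[i]})-k_p\Phi^{[i]},\\
\dot w^{[i]}&=1+k_p{f^{[i]}}'(w^{[i]})^\top\Phi^{[i]}
-k_c\sum_{j\in\mathcal N_i}(\tilde w^{[i]}-\tilde w^{[j]}).
\end{aligned}
\end{equation}
For odd $n$ we have reversed the sign of the virtual coordinate. By \cite[Theorem 1 and its proof]{yao2023}, the function
\[
V=\frac{k_p}{2}\sum_i\norm{\Phi^{[i]}}^2+\frac{k_c}{2}\sum_{\{i,j\}\in\mathcal E}(\tilde w^{[i]}-\tilde w^{[j]})^2
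\]
is nonincreasing and tends to zero along every solution.

\subsection{Probabilistic tools}
\begin{lemma}[Local lemma \cite{erdos1975}]\label{lem:lll}
Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose that each has probability at most $p$ and shares a variable with at most $D\ge1$ others. If $4pD\le1$, then with positive probability none occurs.
\end{lemma}
The next bound follows from the coloring argument of \cite{janson2004}.
\begin{lemma}\label{lem:tail}
Let $Y$ be a finite sum of terms with values in $[0,y]$, each a function of at most two members of a family of independent variables. Suppose that each variable enters at most $\kappa$ terms, where $\kappa\ge1$ is an integer, and that $\E Y\le\mu$. Then
\begin{align}
\Pr\{Y\ge(1+2\omega)\mu\}&\le e^{-\omega^2\mu/(2\kappa y)}&&(0<\omega\le1),\label{eq:tail1}\\
\Pr\{Y\ge z\}&\le2\mu^{z/(2\kappa)}&&(y=1,\ 0<\mu<1).\label{eq:tail2}
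\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app:tail}.\end{proof}

\section{Collision-free circulation within a speed band}\label{sec:main}
\subsection{Mathematical problem formulation}
A \emph{motion} of $N$ robots consists of absolutely continuous maps $\sigma^{[i]}:[0,\infty)\to X$ with $1-\eps\le\dot\sigma^{[i]}\le1+\eps$ almost everywhere. It is \emph{safe} if the positions $\gamma(\sigma^{[i]}(t))$ are always more than $R$ apart. The \emph{capacity} $N_\eps$ is the largest $N$ for which a safe motion exists. We shall attain its worst-case order with motions of the following special form.

\begin{problem}[Collision-free parametric formation]\label{prob}
Given a headway $P>0$ and positive integers $N_k$, find $C^2$ reparameterizations $f_k:\R\to\R^n$ of the paths, each making one forward lap per period $N_kP$, with two properties.
\begin{enumerate}
\item (\textbf{Speed band}) $1-\eps<\norm{f_k'(w)}<1+\eps$ for all $k$ and $w$.
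\item (\textbf{Separation}) For every $w$, the points $f_k(w+lP)$, taken over all $k$ and $l=0,\dots,N_k-1$, are pairwise more than $R$ apart.
\end{enumerate}
\end{problem}

The first assumption describes where collisions can happen.
\begin{assump}[Short encounters]\label{as:short}
There are $h\ge R$ and a finite set $\cC\subset X\times X$, invariant under exchange of the two entries, with the following property. Whenever $\norm{\gamma(x)-\gamma(y)}\le R$ and $d(x,y)>h$, we have $(x,y)=(a+u,b+v)$ for some $(a,b)\in\cC$ and some $u,v$ with
\[
|u|,|v|\le h/\eps,\qquad |u-v|\le h.
\]
\end{assump}
The elements of $\cC$ are called \emph{encounters}. A right-angle crossing of straight segments gives one encounter on each segment, with $h=2R$. Near misses are covered too, as are stretches of length up to order $h/\eps$ that are shared in the same direction. A \emph{load} is a number $\nu\ge1$ such that
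\[
|\cC\cap(I\times X)|\le\nu
\]
for every arc $I$ of length at most $h/\eps$.

\begin{assump}[No weaving]\label{as:weave}
There are an integer $q\ge1$ and a length $\Lambda$ such that $|\cC\cap(I\times J)|\le q$ for all arcs $I,J$ of length at most $\Lambda$, and $d(a,b)>\Lambda$ for all $(a,b)\in\cC$.
\end{assump}
Thus a short stretch may be crossed by many other stretches, but not many times by the same one.

\subsection{Existence of the formation and convergence analysis}
\begin{theorem}[Achievable headway]\label{thm:main}
For every $q\ge1$ there is a constant $C=C(q)$ with the following property. Let Assumptions \ref{as:short} and \ref{as:weave} hold with load $\nu$ and
\begin{equation}\label{eq:Lambda}
\Lambda\ge C\,\frac h\eps\,\log^4(\nu+1).
\end{equation}
If $P\ge C\nu h$ and $|N_kP-L_k|\le\eps L_k/4$ for all $k$, then Problem \ref{prob} has a solution whose tangential acceleration is at most $2\eps^2/h$ in magnitude. In particular, for a single closed path of length $L$,
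\begin{equation}\label{eq:cap}
N_\eps\ge\Big\lfloor\frac{L}{C\nu h}\Big\rfloor .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}
For a single path one takes $P=L/N$. For several paths, suitable integers $N_k$ exist whenever $L_k\ge2P/\eps$ for all $k$.

To fly this formation, give the robot in slot $l$ of path $k$ the parameterization $f^{[i]}=f_k$ and the reference $w^{[i]*}=lP$.
\begin{coroll}[Distributed execution]\label{cor:loop}
Under the hypotheses of Theorem \ref{thm:main}, every solution of \eqref{eq:gvf} converges to the formation. After a finite time $t_0$, all mutual distances exceed $R$ and all speeds lie in $(1-\eps,1+\eps)$. If $V(0)$ is small enough, then $t_0=0$.
\end{coroll}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}

\begin{remark}
The parameterization is designed offline from the map of all paths. Online, each robot needs its own $f_k$ and sends one scalar to its neighbors. Corollary \ref{cor:loop} makes no safety claim before $t_0$. The constant $C$ given by our proof is very large, so Theorem \ref{thm:main} should be read as a scaling law.
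\end{remark}

\section{Slowly varying delays}\label{sec:delay}
A reparameterization amounts to a delay $g(x)$ at each point $x$. The speed band bounds the slope of $g$, and each encounter forbids an interval of values of $g(a)-g(b)$. After rescaling, this is the following problem.

A \emph{constraint} is a triple $(a,b,\delta)\in X\times X\times\R$, with \emph{first point} $a$ and \emph{second point} $b$. A set $\cK$ of constraints is \emph{symmetric} if it contains $(b,a,-\delta)$ whenever it contains $(a,b,\delta)$. Let $\cK(I,J)$ be the set of its constraints with $a\in I$ and $b\in J$, and put $\cK(I)=\cK(I,X)$.

\begin{theorem}[Slowly varying delays]\label{thm:delay}
For every $q\ge1$ there is $C_0=C_0(q)$ with the following property. Let $\nu\ge1$ and $r=C_0\log^4(\nu+1)$. Let $\cK$ be a finite symmetric set of constraints such that
\begin{enumerate}
\item[(i)] $|\cK(I)|\le\nu$ for all arcs $I$ of length at most $1$;
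\item[(ii)] $|\cK(I,J)|\le q$ for all arcs $I,J$ of length at most $r$;
\item[(iii)] $d(a,b)>C_0$ for all $(a,b,\delta)\in\cK$.
\end{enumerate}
Then there is a $1$-Lipschitz function $g:X\to[0,C_0\nu]$ with
\begin{equation}\label{eq:goal}
|g(a)-g(b)-\delta|\ge1\quad\text{for all }(a,b,\delta)\in\cK.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:delay}.\end{proof}

If each unit arc could choose its delay independently, greedy coloring would give a range of order $\nu$. The theorem says that limiting the slope costs only a constant factor, although $g$ now needs a length of order $\nu$ to traverse its range.

For open paths we obtain an analogue of the congestion-plus-dilation bound in which nobody waits en route.
\begin{coroll}[One-way trips]\label{cor:open}
Let $X$ instead be a finite disjoint union of intervals $[0,L_k]$, satisfying Assumptions \ref{as:short} and \ref{as:weave} with load $\nu$ and \eqref{eq:Lambda}. Let each path carry one robot, present only between its departure and its arrival. Then there is a schedule in which Robot $k$ travels within the time interval $[0,L_k+C\nu h]$, all speeds lie in $(1-\eps,1+\eps)$, and all mutual distances exceed $R$.
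\end{coroll}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}

\section{Paths with bounded curvature and transversal encounters}\label{sec:smooth}
Both assumptions follow from two local geometric conditions, which also bound the load.
\begin{coroll}\label{cor:smooth}
For $n\ge2$ and $\alpha\in(0,\pi/2]$ there is $C_1=C_1(n,\alpha)$ with the following property. Consider a closed path in $\R^n$ of length $L$ and curvature at most $1/\rho$, where
\[
\rho\ge C_1(R/\eps)\log^4(1/\eps).
\]
Suppose that the tangent lines at $x$ and $y$ make an angle of at least $\alpha$ whenever $\norm{\gamma(x)-\gamma(y)}\le R$ and $d(x,y)>2R$. Then Problem \ref{prob} is solvable with $P=L/N$ for every positive integer $N\le\eps L/(C_1R)$.
\end{coroll}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}
No path with $L\ge R$ carries more than $L/R$ robots. For fixed $\eps$, $\alpha$ and $n$, every path in this class therefore retains a fixed fraction of the capacity it could have without any crossing.

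\section{Tightness of the bound}\label{sec:tight}
The loss of a factor $\nu$ can be unavoidable even when only two parts of the path meet at any one place. The example is a square circuit that drifts diagonally from lap to lap.

\begin{theorem}[Matching upper bound]\label{thm:tight}
There is an absolute constant $C_2$ with the following property. For every integer $m\ge1$ and every $\Lambda>0$ there is a smooth closed planar path, whose self-intersections are right-angle double points, such that for all $\eps\in[2R/\Lambda,1/2]$:
\begin{enumerate}
\item Assumptions \ref{as:short} and \ref{as:weave} hold with $h=2R$, $q=2$, this $\Lambda$, and load $\nu=\min\{4m,3/\eps\}$;
\item $N_\eps\le C_2L/(\nu R)$, where $L$ is the length of the path.
\end{enumerate}
Consequently, for every $\eps_0\in(0,1/2]$ there is a single path on which
\begin{equation}\label{eq:prop}
c_3\,\eps L/R\le N_\eps\le C_3\,\eps L/R\quad\text{for all }\eps\in[\eps_0,1/2],
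\end{equation}
where $c_3,C_3>0$ are absolute constants.
\end{theorem}
\begin{proof}See Appendix \ref{app:tight}.\end{proof}

This is a worst-case statement, and particular paths can carry more than \eqref{eq:cap}. The example has tight turns, so we do not claim that Corollary \ref{cor:smooth} is optimal in its smaller class.

\begin{example}[Weaving]\label{ex:weave}
Let $\eps\le1/8$ be so small that $\ell=R/(32\eps)$ is a large multiple of $R$. Take two closed paths whose only encounters are $M$ right-angle crossings with each other, met in the same order. From crossing $j$ to crossing $j+1$, for $j<M$, let the first path have length $\ell$ and the second length $\ell+R/2$. Close both by long arcs. The assumptions hold with $h=2R$, $\nu=65$, $q=1$ and $\Lambda=h/(128\eps)$.

In a solution of Problem \ref{prob}, consider one robot on each path. Let $t_j$ be the arrival time of the first at crossing $j$ minus that of the second. We can choose the robots so that $0\le t_1<P$. The travel time over a length $z$ differs from $z$ by at most $2\eps z$, so $t_{j+1}-t_j\in[-3R/4,-R/4]$. If $P\le(M-1)R/4$, then $t_M<0$, and hence some $|t_j|\le3R/8$. At that crossing the robots come within $R$ of each other.

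The headway must therefore grow with $M$ although the load is bounded. So the scale $h/\eps$ in \eqref{eq:Lambda} is necessary.
\end{example}

\section{Conclusion and future work}\label{sec:con}
For paths with short encounters and no weaving, the worst-case capacity under a speed band of relative width $\eps$ has order $L/(\nu h)$. It is attained by robots equally spaced in one path parameter, and hence by the coordinating guiding vector field of \cite{yao2023}. In this class, the collision-free target formation assumed in that work can always be designed, for team sizes within a constant factor of the worst-case optimum.

Three questions remain. i) We do not know whether the logarithmic factor in \eqref{eq:Lambda} is needed. ii) Lanes shared over lengths much larger than $h/\eps$ forbid overtaking, and we can treat them only by using a smaller $\eps$. iii) One would like to reach the formation while keeping the separation and the speed band throughout the transient.

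\appendices
\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}
Each term $Y_e$ shares a variable with at most $2(\kappa-1)$ others. We can thus split the terms into $2\kappa$ classes, each consisting of terms with disjoint sets of variables. For $t>0$, H\"older's inequality across the classes, independence within them, and convexity give
\[
\E e^{tY/(2\kappa y)}\le\prod_e\big(\E e^{tY_e/y}\big)^{1/(2\kappa)}\le\exp\frac{(e^t-1)\mu}{2\kappa y}.
\]
By Markov's inequality,
\[
\Pr\{Y\ge z\}\le\exp\frac{(e^t-1)\mu-tz}{2\kappa y}.
\]
For \eqref{eq:tail1}, take $t=\omega$ and use $e^\omega-1\le\omega+\omega^2$. For \eqref{eq:tail2}, take $t=\ln(1/\mu)$ and use $e^{1/2}<2$.\hfill$\square$

\section{Proof of Theorem \ref{thm:delay}}\label{app:delay}
We build $g$ from random piecewise linear functions on dyadic scales and fix them from the coarsest to the finest. Afterwards, any short arc contains only a few constraints that are violated or nearly so. A deterministic correction deals with these.

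\subsection*{Step 1: Constants and random functions}
Put $M=64q$. Choose $B\ge10^6M^4$, depending only on $q$, so large that
\begin{gather}
440e^6M^4B^{-1/2}\le(2B)^{-1/4},\label{eq:B1}\\
2^j\sqrt B\ge112\,qj^4\ln(2^jB)\quad\text{for all }j\ge1.\label{eq:B2}
\end{gather}
Set $C_0=10^5qB$ and $K=\lfloor\log\nu\rfloor+1$. Then $\nu<2^K\le2\nu$ and $K\le2\log(\nu+1)$. For $1\le j\le K$ let
\[
W_j=2^jB,\quad\omega_j=\max\{j^{-2},K^{-1}\},\quad\ell_j=6W_j/\omega_j.
\]
Note that $\sum_j\omega_j\le3$. Since $r\ge C_0K^4/16$ and $\ln W_K\le K\ln(2B)\le2K\sqrt B$, we have
\begin{equation}\label{eq:r}
r\ge2688\,q\sqrt B\,K^3\ln W_K.
\end{equation}

Cut each circle $X_k$ into $\lceil L_k\rceil$ equal half-open \emph{cells}, and pick a point $x_I$ in each cell $I$. A cell has length at most $1$, and an arc of length $\ell$ meets at most $2\ell+2$ cells.

At level $j$, place $\max\{1,\lfloor L_k/\ell_j\rfloor\}$ equally spaced \emph{nodes} on $X_k$. Give them values that are uniform in $[0,W_j]$ and independent over all nodes and levels. Let $g_j$ interpolate these values linearly, so that it is constant on a circle with one node. A point \emph{uses} a node if that node has positive weight in the interpolation there. The following facts are immediate.
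\begin{itemize}
\item The function $g_j$ is $(\omega_j/6)$-Lipschitz.
\item Each point uses at most two nodes of level $j$. The points that use a given node lie in an arc of length at most $4\ell_j$.
\item The variable $g_j(x)$ has density at most $2/W_j$, because one of its weights is at least $1/2$.
\end{itemize}
Write $G_j=\sum_{i>j}g_i$ and $S_j=\sum_{i\le j}g_i$. Every $G_j$ is $\frac12$-Lipschitz, and $0\le S_j\le2W_j-1$.

\subsection*{Step 2: The invariant}
Suppose that the levels above $j\ge1$ have been fixed and the others are still random. For a cell $I$ and $m\in\Z$ define
\[
F_j(I,m)=\sum_{(a,b,\delta)\in\cK(I)}\Pr\big\{\lfloor G_j(b)+S_j(b)+\delta\rfloor=m\big\}.
\]
Let $\mu_K=B^{-1/2}$ and $\mu_{j-1}=(1+2\omega_j)\mu_j$. Then
\[
B^{-1/2}\le\mu_j\le e^6B^{-1/2}\le1.
\]
We shall maintain the property
\begin{equation}\tag{H$_j$}
F_j(I,m)\le\mu_j\quad\text{whenever }|m-G_j(x_I)|\le14W_j.
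\end{equation}
It holds for $j=K$, since (i) and the density bound give $F_K\le2\nu/W_K\le2/B\le\mu_K$.

Call a constraint \emph{live at level $j$} if
\[
|G_j(a)-G_j(b)-\delta|\le10W_j.
\]
A constraint is live exactly when its reverse is. We claim that (H$_j$) has two consequences:
\begin{itemize}
\item[(a)] for each cell $I$, at most $29W_j$ constraints of $\cK(I)$ are live;
\item[(b)] each node of level $j$ is used by the second points of at most $W_j^3$ live constraints.
\end{itemize}
For a live constraint in $\cK(I)$, the integer $\lfloor G_j(b)+S_j(b)+\delta\rfloor$ always lies within $12W_j+2\le14W_j$ of $G_j(x_I)$. Such a constraint thus contributes $1$ to the sum of $F_j(I,m)$ over the integers $m$ in (H$_j$). That sum is at most $28W_j+1$, which proves (a). For (b), reverse the constraints and apply (a) to the at most $8\ell_j+2$ cells that contain points using the node. As $\ell_j\le6j^2W_j$ and $B\ge10^6$, we get $29W_j(8\ell_j+2)\le W_j^3$.

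\subsection*{Step 3: Fixing a level $j\ge2$}
Assume (H$_j$), and regard $F_{j-1}(I,m)$ as a function of the node values of level $j$. For each cell $I$ and each integer $m$ with $|m-G_j(x_I)|\le8W_j$, define the bad event
\[
F_{j-1}(I,m)>\mu_{j-1}.
\]
If none occurs, then (H$_{j-1}$) holds, because $14W_{j-1}=7W_j$ and $0\le G_{j-1}-G_j\le W_j$.

The mean of $F_{j-1}(I,m)$ is $F_j(I,m)\le\mu_j$. Its term for $(a,b,\delta)$ is a function of $g_j(b)$. This term is at most $y=4/W_j$, by the density bound for $g_{j-1}(b)$. By (ii), each node enters at most $\kappa=q\lceil4\ell_j/r\rceil$ terms. Hence
\[
2\kappa y\le8q\Big(\frac1{W_j}+\frac{24}{\omega_jr}\Big).
\]
Using $\omega_j\ge j^{-2}$, $\omega_j\ge1/K$, \eqref{eq:B2} and \eqref{eq:r}, we obtain
\[
\frac{\omega_j^2\mu_j}{2\kappa y}\ge\min\Big\{\frac{2^j\sqrt B}{16qj^4},\ \frac{r}{384q\sqrt BK^3}\Big\}\ge7\ln W_j.
\]
By \eqref{eq:tail1}, each bad event has probability at most $W_j^{-7}$.

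A term vanishes identically unless $|G_j(b)+\delta-m|\le2W_j-1$. In that case its constraint is live, since $|G_j(a)-m|\le8W_j+\frac12$. By (a), a bad event therefore depends on at most $58W_j$ nodes. Each cell has at most $17W_j$ bad events, so by (b) each node affects at most $17W_j^4$ of them. Each bad event thus shares a variable with at most $986W_j^5\le W_j^6$ others. Lemma \ref{lem:lll} gives a choice of $g_j$ for which none occurs.

By descending induction we can fix $g_K,\dots,g_2$ so that (H$_1$) holds.

\subsection*{Step 4: Fixing the last level}
For a cell $I$, let $\hat I$ be the union of the cells that contain a point within $4M^2+1$ of $x_I$. This is an arc made of at most $22M^2$ cells, and all its points are within $4M^2+2\le6M^2$ of $x_I$. A given point lies in $\hat I$ for at most $26M^2$ cells $I$.

For each integer $m$ with $|m-G_1(x_I)|\le2W_1$, let $Y(I,m)$ count the constraints in $\cK(\hat I)$ with
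\begin{equation}\label{eq:window}
G_1(b)+g_1(b)+\delta\in[m-10M^2,\,m+10M^2).
\end{equation}
The bad event is now $Y(I,m)\ge M$.

Let $I'\subset\hat I$ be a cell. Each of the $20M^2$ integers in the interval \eqref{eq:window} lies within $13M^2+2W_1\le14W_1$ of $G_1(x_{I'})$. Hence (H$_1$) and \eqref{eq:B1} give
\[
\E Y(I,m)\le440M^4\mu_1\le W_1^{-1/4}.
\]
Both the length of $\hat I$ and $4\ell_1=48B$ are at most $r$. By (ii), each node therefore enters at most $q$ terms of $Y(I,m)$. By \eqref{eq:tail2}, the bad event has probability at most $2W_1^{-M/(8q)}\le W_1^{-7}$.

A constraint in $\cK(\hat I)$ that can satisfy \eqref{eq:window} has $|G_1(a)-G_1(b)-\delta|\le13M^2+3W_1$, so it is live. By (a) and (b), each bad event shares a variable with at most
\[
(22M^2\cdot58W_1)\cdot W_1^3\cdot(26M^2\cdot5W_1)\le W_1^6
\]
others. Use Lemma \ref{lem:lll} to fix $g_1$ so that none occurs.

All of $G_0=g_1+\dots+g_K$ is now fixed. Call a constraint \emph{critical} if $|G_0(a)-G_0(b)-\delta|<2M+1$. Every critical constraint in $\cK(\hat I)$ satisfies \eqref{eq:window} with $m=\lfloor G_0(x_I)\rfloor$, which is one of the integers considered. Every arc of length at most $4M^2$ lies in some $\hat I$. We conclude:
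\begin{itemize}
\item[(c)] an arc of length at most $4M^2$ contains the first points of fewer than $M$ critical constraints.
\end{itemize}

\subsection*{Step 5: Removing the remaining conflicts}
Consider the first points of the critical constraints. By symmetry these include all their second points. Join two such points if their distance is at most $4M$, and call the connected components \emph{groups}.

Each group contains the first points of fewer than $M$ critical constraints. Otherwise a connected subset of at most $M$ of its points would already account for $M$ of them. That subset lies in an arc of length at most $4M^2$, contrary to (c). In particular, each group has diameter at most $4M^2\le C_0$. By (iii), the two points of a critical constraint lie in different groups.

Choose shifts $\eta_\Gamma\in[0,2M]$ for the groups $\Gamma$ one after another. For each critical constraint with $a\in\Gamma$ and with $b$ in an earlier group $\Gamma'$, we require
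\[
|G_0(a)+\eta_\Gamma-G_0(b)-\eta_{\Gamma'}-\delta|\ge1.
\]
This excludes fewer than $M$ intervals of length $2$, so a choice exists. Now put
\[
\varphi(x)=\max\Big\{0,\ \max_\Gamma\big(\eta_\Gamma-\tfrac12d(x,\Gamma)\big)\Big\},\qquad g=G_0+\varphi,
\]
with $\varphi=0$ if there is no group. The function $\varphi$ is $\frac12$-Lipschitz and takes values in $[0,2M]$. It equals $\eta_\Gamma$ on $\Gamma$, because distinct groups are more than $4M$ apart.

Critical constraints satisfy \eqref{eq:goal} by the choice of the shifts and by symmetry. The others satisfy it because $|\varphi(a)-\varphi(b)|\le2M$. Finally, $g$ is $1$-Lipschitz and
\[
0\le g\le2W_K+2M\le4B\nu+2M\le C_0\nu.
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $C=3072C_0$ and $\beta_k=N_kP/L_k$, so that $|\beta_k-1|\le\eps/4$. The formula $\tau_0(x)=\beta_kx$ on $X_k$ defines a map $\tau_0:X\to\R/P\Z$. For each $(a,b)\in\cC$ choose $\delta$ with
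\[
3h\delta\equiv\tau_0(b)-\tau_0(a)\pmod P,\qquad|3h\delta|\le P/2,
\]
taking opposite values for $(a,b)$ and $(b,a)$.

Measure lengths on $X$ in units of $12h/\eps$. The constraints $(a,b,\delta)$ then satisfy (i) of Theorem \ref{thm:delay} with $12\nu$ in place of $\nu$. They satisfy (ii) and (iii) by Assumption \ref{as:weave} and \eqref{eq:Lambda}, since $\log(12\nu+1)\le4\log(\nu+1)$. Let $g$ be the resulting function. In the original units, $\psi_0=3hg$ is $(\eps/4)$-Lipschitz with values in $[0,36C_0\nu h]$. For every encounter,
\[
3h\le|\psi_0(a)-\psi_0(b)-3h\delta|\le\tfrac P2+36C_0\nu h\le P-3h.
\]

Convolve $\psi_0$ with a smooth unimodal probability density that is supported in $[-h/\eps,h/\eps]$ and bounded by $\eps/h$. The derivative of this density has $L^1$ norm at most $2\eps/h$. The result $\psi$ therefore satisfies
\[
|\psi-\psi_0|\le h/4,\qquad|\psi'|\le\eps/4,\qquad|\psi''|\le\eps^2/(2h).
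\]
Let $\tau=\tau_0+\psi$. Then $|\tau'-1|\le\eps/2$, and
\begin{equation}\label{eq:gap}
\operatorname{dist}\big(\tau(a)-\tau(b),P\Z\big)\ge\tfrac52h\quad\text{for all }(a,b)\in\cC.
\end{equation}

The lift $\tau_k(x)=\beta_kx+\psi(x)$ is an increasing diffeomorphism of $\R$ with $\tau_k(x+L_k)=\tau_k(x)+N_kP$. Define $f_k=\gamma|_{X_k}\circ\tau_k^{-1}$. Its speed $1/\tau'$ lies in $(1-\eps,1+\eps)$. Its tangential acceleration has magnitude $|\tau''|/(\tau')^3\le2\eps^2/h$.

Suppose that, for some $w$, two different slots are at points $x,y\in X$ with $\norm{\gamma(x)-\gamma(y)}\le R$. Then $x\ne y$ and $\tau(x)\equiv\tau(y)\equiv w\pmod P$. If $d(x,y)\le h$, then $\tau$ increases along the short arc between them by an amount in $(0,2h]$. This is not a multiple of $P$. If $d(x,y)>h$, write $(x,y)=(a+u,b+v)$ as in Assumption \ref{as:short}. Then
\[
\operatorname{dist}\big(\tau(a)-\tau(b),P\Z\big)\le|u-v|+\tfrac\eps2(|u|+|v|)\le2h,
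\]
contrary to \eqref{eq:gap}. Hence the $f_k$ solve Problem \ref{prob}. For a single path, taking $P=L/N$ and $w=t$ gives \eqref{eq:cap}.\hfill$\square$

\section{Proofs of Corollaries \ref{cor:loop}--\ref{cor:smooth}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:loop}]
The $f_k$ are periodic and $C^2$, so $V$ decreases to zero. Since the graph is connected and the $f_k'$ are bounded, both
\[
\norm{p^{[i]}-f^{[i]}(\tilde w^{[1]}+w^{[i]*})}\quad\text{and}\quad\norm{\dot p^{[i]}-{f^{[i]}}'(w^{[i]})}
\]
are at most a constant times $\sqrt V$. By periodicity, the strict inequalities of Problem \ref{prob} hold with a uniform margin. The separation and speed bounds therefore hold whenever $V$ is below some positive threshold, and $V$ stays below that threshold once it gets there.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:open}]
Close each interval into a circle by adding an arc longer than $\Lambda$ that carries no encounter. This preserves the load and Assumption \ref{as:weave}. Construct $\psi$ as in Appendix \ref{app:main}, now with $3h\delta=b-a$. Let Robot $k$ pass $x\in[0,L_k]$ at time $\tau(x)=x+\psi(x)$. Then $0\le\psi\le C\nu h$, and $|\tau(a)-\tau(b)|\ge5h/2$ at every encounter. As in that appendix, two robots within distance $R$ would force $|\tau(a)-\tau(b)|\le2h$ at some encounter.
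\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Put $h=8R/\sin\alpha$ and $\Lambda=\frac12\rho\sin\alpha$. For large $C_1$ we have $\Lambda\ge h$. Let $Z$ be the set of pairs $(x,y)$ with $\norm{\gamma(x)-\gamma(y)}\le R$ and $d(x,y)>2R$. An arc of length $u\le\rho$ has chord at least $u-u^2/(2\rho)\ge u/2$. Hence $d(x,y)>\rho>\Lambda$ on $Z$.

Suppose that $(a,b)$ and $(a+u,b+v)$ lie in $Z$, with $z=\max\{|u|,|v|\}\le\Lambda$. Transversality and Taylor's formula give
\[
z\sin\alpha\le\norm{u\gamma'(a)-v\gamma'(b)}\le2R+\frac{z^2}\rho\le2R+\frac z2\sin\alpha.
\]
Thus $z\le h/2$.

Let $\cC$ be a maximal symmetric subset of $Z$ whose elements are more than $h/2$ apart in the maximum metric. It is finite. A pair in $Z$ is more than $h/2$ from its own reverse, so by maximality every pair in $Z$ is within $h/2$ of $\cC$. This gives Assumption \ref{as:short}. The previous two paragraphs give Assumption \ref{as:weave} with $q=1$.

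Consider the encounters $(a,b)$ with $a$ in a given arc of length $R$. Their points $\gamma(b)$ lie in a ball of radius $2R$. Divide this ball into sets of diameter at most $R$, whose number depends only on $n$. If two distinct encounters have $\gamma(b)$ and $\gamma(b')$ in the same set, then $d(b,b')>h/2>2R$. The tangent lines at $b$ and $b'$ then make an angle of at least $\alpha$. By compactness of projective space, the number of encounters considered is bounded in terms of $n$ and $\alpha$.

So $\nu=A/\eps$ is a load for some $A=A(n,\alpha)\ge1$. For large $C_1$, both \eqref{eq:Lambda} and $L/N\ge C\nu h$ hold, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}
\subsection*{The path}
Fix a way of smoothing a right-angle corner into an embedded curve, inside the disk of radius $1/4$ about its vertex, that leaves the length unchanged. One can round the corner slightly and restore the lost length with a small bump. Scale this model by $s=s_0R$. Here $s_0\ge8$ is an absolute constant, so large that two points of the scaled model at distance at most $R$ are at most $2R$ apart along it.

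Let $D>\Lambda+2(m+1)s$ be a multiple of $s$. Consider the closed polygon that visits, for $i=1,\dots,m$ in turn,
\[
(is,is),\quad(is,D+is),\quad(is-D,D+is),\quad(is-D,i's),
\]
where $i'=i+1$ for $i<m$ and $i'=1$ for $i=m$. It has $2m$ horizontal and $2m$ vertical sides. They lie on distinct lines of the grid of mesh $s$ and are all longer than $\Lambda$. Smooth every corner with the scaled model.

Disjoint sides are at least $s$ apart, and each vertex is at least $s$ from all sides other than its own two. Hence two points of the path within distance $R$ either satisfy $d\le2R$, or lie on two crossing sides within $R$ of their crossing. So Assumption \ref{as:short} holds with $h=2R$ and with the crossings as encounters.

An arc of length at most $\Lambda$ meets at most one horizontal and one vertical side, and consecutive sides do not cross. This gives Assumption \ref{as:weave} with $q=2$. Each side has at most $2m$ crossings, and crossings are at least $R$ apart. An arc of length $2R/\eps\le\Lambda$ thus has at most $\min\{4m,3/\eps\}$ of them. This proves part 1.

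\subsection*{The upper bound}
Let $k=\min\{m,\lfloor1/(32s_0\eps)\rfloor\}$. If $k=0$, then $\nu\le96s_0$, and the trivial bound $N_\eps\le L/R$ suffices. Assume $k\ge1$, so that $k\ge\nu/(192s_0)$.

For $i\le k$, let \emph{lane $i$} be the part of the path that runs east from $(0,is)$, turns near $(is,is)$, and runs north to $(is,(k+1)s)$. Its length is $(k+1)s$. Lanes $i<j$ cross at $(is,js)$. Outside the smoothed corner, a point $(p_1,p_2)$ of lane $i$ is at arclength $p_1+p_2-is$ from the entrance.

Take any safe motion of $N$ robots. A \emph{pass} is a traversal of a lane by a robot. If it enters lane $i$ at time $t$, give it the label $\theta=t-is$. It reaches a point $(p_1,p_2)$ of its lane outside the corner at time $\theta+p_1+p_2$, up to an error of at most $2\eps(k+1)s\le R/8$.

Any two passes have such a point in common: the crossing of their lanes, or the entrance if the lanes coincide. If their labels differed by at most $R/4$, they would reach it within a time $R/2$ of each other. One robot cannot do this, because it travels more than $\Lambda\ge4R$ between the two visits. Two different robots would come within $3R/4$ of each other, which is unsafe. Hence all labels are more than $R/4$ apart.

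During $[0,T]$, each robot completes at least $T/(2L)-1$ laps and begins $k$ passes in each. Their labels lie in $[-ks,T]$. Therefore
\[
Nk\Big(\frac T{2L}-1\Big)\le\frac{4(T+ks)}R+1.
\]
Letting $T\to\infty$ gives $N\le8L/(kR)$. This proves part 2 with $C_2=1536s_0$.

\subsection*{Proportionality}
Let $C=C(2)$, $m=\lceil1/\eps_0\rceil$ and $\Lambda=C(2R/\eps_0)\log^4(3/\eps_0+1)$. For every $\eps\in[\eps_0,1/2]$ we have $\nu=3/\eps$, and \eqref{eq:Lambda} holds. Part 2 gives the upper bound in \eqref{eq:prop}. Theorem \ref{thm:main} gives $N_\eps\ge\lfloor\eps L/(6CR)\rfloor$. Since $L\ge4\Lambda$, this integer is positive, and it is therefore at least $\eps L/(12CR)$.\hfill$\square$

\end{document}
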